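\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Constant-Gap Optimality Regime of Treating Interference as Noise in the $M\times N$ X Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Treating interference as noise (TIN), with scheduling and power control, is examined for the Gaussian X channel with $M$ transmitters and $N$ receivers. A sum-capacity upper bound is proved for all $M$ and $N$. It gives a condition on the link strengths under which a schedule of $K$ pairs is within $K\log_2K+N\log_2(M+1)+M$ bits of the sum-capacity. The resulting regime contains the $3\times2$ regime of Gherekhloo, Chaaban and Sezgin, and it contains the regime of Geng, Sun and Jafar, strictly for all $M,N\geq3$. For almost all channel phases, the condition is also necessary for optimality in generalized degrees-of-freedom (GDoF) in several cases. These include $K\times K$ channels of every size with all $K$ pairs scheduled, and all schedules of channels with two transmitters or two receivers.
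\end{abstract}

\section{Introduction}

A receiver that treats interference as noise (TIN) needs only a point-to-point decoder, and its transmitter needs only the channel strengths. It is therefore useful to know when more elaborate schemes have little to add. For the interference channel (IC), regimes in which TIN is within a constant gap of capacity were found in \cite{ETW} for two users and in \cite{GNAJ} for $K$ users. The TIN sum-GDoF was related to weighted matchings in \cite{SunJafar,YiCaire}, and \cite{YiCaire} found further, partially connected, ICs in which TIN is optimal.

In the X channel every transmitter has a message for every receiver, which creates many opportunities for interference alignment \cite{CJ}. The $2\times2$ case was studied in \cite{HCJ,NM}. Geng, Sun and Jafar \cite{GSJ} extended the condition of \cite{GNAJ} to the $M\times N$ X channel, and noted that it is not necessary. Gherekhloo, Chaaban and Sezgin \cite{GCS14} enlarged this regime for the $3\times2$ channel. They later treated the $M\times2$ channel \cite{GCS17}, giving sufficient conditions for one active pair, and necessary and sufficient conditions for two. With three or more receivers, the condition of \cite{GSJ} is the best general one that we know of.

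This paper enlarges the regime for general $M$ and $N$ (Theorem~\ref{th:suff}). It also shows that, for almost all phases, the new regime cannot be enlarged for several classes of schedules (Theorem~\ref{th:nec}), among them the full schedule of any square channel. Necessity for arbitrary schedules of arbitrary channels is left open.

The main tool is a new upper bound, which accounts for the signals level by level as in the deterministic model of \cite{ADT}. It combines a genie in the style of \cite{ETW} with the I-MMSE identity \cite{GSV}, which has been used before to measure the disturbance caused by a code \cite{BS}. The necessity proof uses alignment along monomials in the channel gains \cite{CJ,MGMK} at many power levels (compare \cite{Chen}). Its entropy estimates follow the averaging idea of Kaufman's proof of the projection theorem \cite{Kaufman}.

Logarithms are to base 2, $x^+=\max\{x,0\}$, and an empty maximum is $0$. Integrals without limits are over $(0,\infty)$, and relations between functions hold almost everywhere.

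\section{System Model}

Transmitter $i$ (Tx$i$) has an independent message $W_{ji}$ for receiver $j$ (Rx$j$), where $1\leq i\leq M$ and $1\leq j\leq N$. In each of $n$ channel uses, Rx$j$ observes
\begin{equation}
Y_j=\sum_{i=1}^M g_{ji}X_i+Z_j,\qquad g_{ji}=\rho^{\alpha_{ji}/2}e^{\mathrm{i}\phi_{ji}}.
\end{equation}
The inputs have average power at most 1, the noises are i.i.d.\ $\mathcal{CN}(0,1)$, and the gains are constant and known to all nodes. We assume $\rho>1$ and $\alpha_{ji}\geq0$, and put $A=\max\alpha_{ji}$. For $(M,N)=(3,2)$ this is the model of \cite{GCS14} with normalized inputs.

Let $C_\Sigma$ be the sum-capacity. A GDoF $d$ is \emph{achievable} if $\liminf_{\rho\to\infty}C_\Sigma/\log\rho\geq d$, with the strengths $\alpha_{ji}$ and phases $\phi_{ji}$ held fixed. The phases are \emph{generic} if the numbers $e^{\mathrm{i}\phi_{ji}}$ are algebraically independent over $\mathbb{Q}$. Almost all phases are generic, since a nonzero trigonometric polynomial vanishes only on a null set. The \emph{reciprocal} channel is the X channel $Y_i=\sum_jg_{ji}X_j+Z_i$, in which transmitters and receivers exchange roles.

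\section{TDMA-TIN with Power Control}

A \emph{schedule} is a set of $K$ disjoint transmitter--receiver pairs. The scheduled pairs use Gaussian codebooks and TIN, and the other nodes are idle. TDMA-TIN shares time among schedules, so its sum-rate is maximized by a single one. Given a schedule, we label its pairs $(1,1),\dots,(K,K)$.

A \emph{cover} is a pair $u,v\in[0,\infty)^K$ with $u_j+v_i\geq\alpha_{ji}$ for all distinct $i,j\leq K$. It is \emph{optimal} if it minimizes $\sum_j(u_j+v_j)$, and we call the minimum $\mu$. For a permutation $\pi$ of $\{1,\dots,K\}$, let $c_i=\alpha_{\pi(i)i}$ if $\pi(i)\neq i$ and $c_i=0$ otherwise. Linear programming duality for bipartite matchings gives $\mu=\max_\pi\sum_ic_i$. Define
\begin{equation}
D=\sum_{j=1}^K\alpha_{jj}-\mu .
\end{equation}
The following fact is essentially in \cite{GNAJ,YiCaire}.

\begin{Prop}\label{prop:tin}
The schedule achieves the sum-rate $D\log\rho-K\log K$. The GDoF of TDMA-TIN is the largest $D$ over all schedules.
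\end{Prop}
\begin{proof}
Take an optimal cover and give Tx$i$ the power $\rho^{-v_i}$. Interference and noise at Rx$j$ have total power at most $K\rho^{u_j}$, so pair $j$ achieves $(\alpha_{jj}-u_j-v_j)\log\rho-\log K$.

Conversely, for any powers $\rho^{-v_i}\leq1$, put $u_j=\max_{i\leq K,\,i\neq j}(\alpha_{ji}-v_i)^+$. The rate of pair $j$ is at most $(\alpha_{jj}-u_j-v_j)^+\log\rho+1$. The pairs with $\alpha_{jj}>u_j+v_j$ form a schedule, and $(u,v)$ restricts to a cover of it.
\end{proof}

\section{Constant-gap optimality of TDMA-TIN}

The part of $X_i$ at \emph{depth} $t$, that is, with power $\rho^{-t}$, reaches Rx$j$ at \emph{height} $s=\alpha_{ji}-t$ above the noise. Our condition places weights on heights, on depths, and on the links between them.

A \emph{certificate} consists of nonincreasing functions $\sigma_j,\tau_i:(0,\infty)\to[0,1]$ that vanish beyond $A$, and measurable functions $w_{ji}:\mathbb{R}\to[0,1]$ that vanish outside $(0,\alpha_{ji})$, such that
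\begin{align}
\textstyle\sum_iw_{ji}(s)&\leq\sigma_j(s), &&s>0,\label{C1}\\
\omega_i(t):=\textstyle\sum_jw_{ji}(\alpha_{ji}-t)&\leq\tau_i(t), &&t>0,\label{C2}\\
\sigma_j(s)+\tau_i(\alpha_{ji}-s)-w_{ji}(s)&\geq1, &&0<s<\alpha_{ji}.\label{C3}
\end{align}
Its \emph{value} is
\begin{equation}\label{value}
V=\sum_j\int\sigma_j+\sum_i\int\tau_i-\sum_{j,i}\int w_{ji}
=\sum_j\int\sigma_j+\sum_i\int(\tau_i-\omega_i).
\end{equation}
Given \eqref{C1} and \eqref{C2}, inequality \eqref{C3} holds wherever $\sigma_j(s)=1$ or $\tau_i(\alpha_{ji}-s)=1$.

\begin{Theorem}\label{th:suff}
Fix a schedule of $K$ pairs in an $M\times N$ X channel, and suppose that
\begin{equation}\label{regime}
\text{there is a certificate with }V\leq D.
\end{equation}
Then, for all phases and all $\rho>1$,
\[
D\log\rho-K\log K\leq C_\Sigma\leq D\log\rho+N\log(M+1)+M,
\]
and TIN on this schedule achieves the lower bound. In particular, the GDoF of the channel is $D$.
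\end{Theorem}

Condition \eqref{regime} is the same for a channel and its reciprocal: exchange $\sigma$ with $\tau$ and reflect each $w_{ji}$. If all strengths are multiples of some $\delta>0$, averaging over consecutive intervals of length $\delta$ preserves certificates and their values. Then \eqref{regime} is a finite linear feasibility problem.

To state when the condition is necessary, let $m_i=\max_{j\leq K,\,j\neq i}\alpha_{ji}$ for $i\leq K$. Put $\eta_j=\alpha_{jj}-m_j$ for $j\leq K$ and $\eta_j=0$ for $j>K$.

\begin{Theorem}\label{th:nec}
Let the phases be generic. Suppose that the schedule satisfies one of the following, in the channel or in its reciprocal.
\begin{itemize}
\item[(a)] $K=M=N$.
\item[(b)] $K=N$ and $\mu=\sum_im_i$. The latter holds if the scheduled transmitters cause their strongest interference at distinct receivers.
\item[(c)] There are an optimal cover $(u,v)$ and a map $k:\{1,\dots,M\}\to\{1,\dots,K\}$, with $k(i)=i$ for $i\leq K$, such that
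\begin{equation}\label{home}
\alpha_{ji}\leq\eta_j+\big(\alpha_{k(i)i}-\alpha_{k(i)k(i)}+v_{k(i)}\big)^+
\quad\text{whenever }\max\{i,j\}>K\text{ and }j\neq k(i).
\end{equation}
\item[(d)] $N=2$.
\end{itemize}
If \eqref{regime} fails, then a GDoF strictly larger than $D$ is achievable. In case (a), it is achievable with the messages $W_{jj}$ alone.
\end{Theorem}

In these cases, and for generic phases, \eqref{regime} is thus equivalent both to GDoF optimality and to constant-gap optimality of the schedule. Case (a) and Theorem~\ref{th:suff} have the following consequence, which \cite{GSJ} established under the strength condition of \cite{GNAJ}.

\begin{Cor}
If the schedule of all $K$ users attains the sum-GDoF $D$ of a $K$-user IC for one generic choice of phases, then it is constant-gap optimal in the $K\times K$ X channel with the same strengths, for all phases.
\end{Cor}

Certificates made of indicator functions give an explicit part of the regime.

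\begin{Cor}\label{cor:pack}
Let $\pi$ attain $\mu$. Put $\theta_j=\alpha_{jj}-c_j$ for $j\leq K$, $\theta_j=0$ for $j>K$, and $T_i=\max_j(\alpha_{ji}-\theta_j)^+$. Suppose that all $\theta_j\geq0$, and that each Tx$i$ with $T_i>0$ can be assigned a receiver $r(i)$ so that
\[
J_i=(\alpha_{r(i)i}-T_i,\ \alpha_{r(i)i})\subseteq(0,\theta_{r(i)})
\]
and intervals assigned to the same receiver are disjoint. Then \eqref{regime} holds. For $K=N=2$, this condition is equivalent to \eqref{regime}.
\end{Cor}
\begin{proof}
Let $\sigma_j$, $\tau_i$ and $w_{r(i)i}$ be the indicators of $(0,\theta_j)$, $(0,T_i)$ and $J_i$, and let all other $w_{ji}$ vanish. Then \eqref{C1} and \eqref{C2} hold, and \eqref{C3} follows from $\theta_j+T_i\geq\alpha_{ji}$. The value is $\sum_j\theta_j=D$. The last assertion is proved in Section~\ref{sec:nec}.
\end{proof}

We now compare with earlier regimes. For the $3\times2$ channel we have $\theta_1=\alpha_{11}-\alpha_{21}$ and $\theta_2=\alpha_{22}-\alpha_{12}$, and \cite[Theorem 1]{GCS14} assumes
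\[
\theta_1\geq\max\{\alpha_{12},\ \alpha_{13}-(\alpha_{23}-\alpha_{21})^+\},\qquad
\theta_2\geq\max\{\alpha_{21},\alpha_{23}\}.
\]
Then $T_1=\alpha_{21}$, $T_2=\alpha_{12}$ and $T_3\leq(\alpha_{23}-\alpha_{21})^+$. Corollary~\ref{cor:pack} applies with $r(1)=r(3)=2$ and $r(2)=1$. Our general gap is 9 bits here, while 7 bits is announced in \cite{GCS14}. By case (d), every condition on the strengths that makes TDMA-TIN optimal in the $M\times2$ channel for all phases implies \eqref{regime} for the best schedule. In view of \cite{GCS17}, we claim no novelty for $K=N=2$.

The condition of \cite[Theorem 3]{GSJ} is that, for some labeling and $K=\min\{M,N\}$,
\begin{equation}\label{gsj}
\alpha_{jj}\geq\max_{k\neq j}\alpha_{kj}+\max_{i\neq j}\alpha_{ji}\quad\text{for all }j\leq K.
\end{equation}
For $M\geq N$ it gives $\theta_j\geq\alpha_{ji}$ for all $i\neq j$. Hence $T_i=c_i$ for $i\leq K$ and $T_i=0$ otherwise, and Corollary~\ref{cor:pack} applies with $r=\pi$. The case $M<N$ follows by reciprocity. To see that the inclusion is strict, consider the full schedule of
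\begin{equation}\label{example}
(\alpha_{ji})=\begin{pmatrix}14&2&4\\8&14&2\\10&4&x\end{pmatrix}.
\end{equation}
Here $\mu=16$, $c=(8,4,4)$ and $\theta=(6,10,x-4)$. Condition \eqref{gsj} requires $x\geq14$, and relabeling does not help, because each scheduled link must be the strongest in its row. Corollary~\ref{cor:pack} applies for all $x\geq8$, with $T=c$ and $r=\pi$, and for $x>8$ it survives small perturbations of all nine strengths. For $8\leq x<10$, TIN is therefore optimal although Rx3 hears an interferer more strongly than its own transmitter. Section~\ref{sec:nec} shows that the threshold $8$ is exact for this schedule and generic phases. Adding isolated pairs and disconnected nodes, and transposing if $M<N$, gives strict inclusion for all $M,N\geq3$.

\section{Converse for Theorem \ref{th:suff}}

Theorem~\ref{th:suff} follows from Proposition~\ref{prop:tin} and the next bound.

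\begin{Lemma}\label{lem:ub}
For every certificate, $C_\Sigma\leq V\log\rho+N\log(M+1)+M$.
\end{Lemma}
\begin{proof}
For a random vector $S\in\mathbb{C}^n$ of finite power and $t\in\mathbb{R}$, let $S^{[t]}=\rho^{t/2}S+Z$ with fresh noise $Z\sim\mathcal{CN}(0,I)$. For side information $W$, define
\[
e(S,t|W)=\frac{\rho^t}{n}\,\E\big\|S-\E[S|S^{[t]},W]\big\|^2 .
\]
More side information cannot increase $e$, and the estimator $\rho^{-t/2}S^{[t]}$ shows that $e\leq1$. With $L=n\log\rho$, the I-MMSE identity \cite{GSV} states that
\begin{equation}\label{immse}
I(S;S^{[t_2]}|W)-I(S;S^{[t_1]}|W)=L\int_{t_1}^{t_2}e(S,t|W)\,dt .
\end{equation}

Fix a code of length $n$, and write $X_i$ and $Y_j$ for entire blocks. Put
\begin{align*}
e_i(t)&=e(X_i,t), & G_i(t)&=I(X_i;X_i^{[t]}),\\
f_{ji}(t)&=e_i(t)-e(X_i,t|W_{ji})\geq0, & F_{ji}(t)&=I(W_{ji};X_i^{[t]}).
\end{align*}
Since $F_{ji}(t)=G_i(t)-I(X_i;X_i^{[t]}|W_{ji})$, identity \eqref{immse} shows that $G_i$ and $F_{ji}$ are primitives of $Le_i$ and $Lf_{ji}$. Independence of the messages and the power constraint give
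\begin{equation}\label{share}
\sum_jF_{ji}(t)\leq G_i(t),\qquad G_i(0)\leq n .
\end{equation}

Consider Rx$j$, with $S_j=\sum_ig_{ji}X_i$ and $W_j=(W_{j1},\dots,W_{jM})$. We split its observation at a height $\theta\geq0$. Revealing the inputs of all transmitters but Tx$i$ gives $e(S_j,-s|W_j)\geq e(X_i,\alpha_{ji}-s|W_{ji})$. Hence \eqref{immse} bounds the part below $\theta$ by
\begin{align}
I(W_j;Y_j)-I(W_j;S_j^{[-\theta]})
&=L\int_0^\theta\big[e(S_j,-s)-e(S_j,-s|W_j)\big]ds\notag\\
&\leq L\int_0^\theta\Big[1-\max_i\,(e_i-f_{ji})(\alpha_{ji}-s)\Big]ds.\label{low}
\end{align}
For the part above $\theta$, a genie supplies $\tilde S=(\tilde S_1,\dots,\tilde S_M)$, where $\tilde S_i=X_i^{[\alpha_{ji}-\theta]}$ with independent noises. The vector $S_j^{[-\theta]}-\sum_ie^{\mathrm{i}\phi_{ji}}\tilde S_i$ is Gaussian noise of variance $M+1$. Thus $h(S_j^{[-\theta]}|\tilde S)\leq h(Z)+n\log(M+1)$, while $h(S_j^{[-\theta]}|\tilde S,W_j)\geq h(Z)$. The pairs $(W_{ji},\tilde S_i)$ are independent across $i$, so
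\begin{equation}\label{high}
I(W_j;S_j^{[-\theta]})\leq n\log(M+1)+\sum_iF_{ji}\big((\alpha_{ji}-\theta)^+\big).
\end{equation}

Since $\sigma_j$ is nonincreasing, we may average over a random $\theta\geq0$ with $\Pr(\theta>s)=\sigma_j(s)$. For $t>0$, the probability that $\alpha_{ji}-\theta>t$ is
\begin{equation}\label{lambda}
\lambda_{ji}(t):=\begin{cases}1-\sigma_j(\alpha_{ji}-t),&0<t<\alpha_{ji},\\0,&\text{otherwise.}\end{cases}
\end{equation}
By \eqref{C1}, $\sigma_j(s)$ times the maximum in \eqref{low} is at least $\sum_iw_{ji}(s)\,(e_i-f_{ji})(\alpha_{ji}-s)$. By \eqref{C3}, $\lambda_{ji}(t)+w_{ji}(\alpha_{ji}-t)\leq\tau_i(t)$. Adding the averages of \eqref{low} and \eqref{high} therefore gives
\[
I(W_j;Y_j)\leq n\log(M+1)+L\int\sigma_j+\sum_i\Big[F_{ji}(0)+L\int\tau_if_{ji}-L\int w_{ji}(\alpha_{ji}-t)e_i(t)\,dt\Big].
\]
Next, average \eqref{share} over a random depth $T\geq0$ with $\Pr(T>t)=\tau_i(t)$:
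\[
\sum_j\Big[F_{ji}(0)+L\int\tau_if_{ji}\Big]=\E\sum_jF_{ji}(T)\leq\E\,G_i(T)\leq n+L\int\tau_ie_i .
\]
Summing over the receivers, we obtain
\[
\sum_jI(W_j;Y_j)\leq nN\log(M+1)+nM+L\sum_j\int\sigma_j+L\sum_i\int(\tau_i-\omega_i)e_i .
\]
By \eqref{C2} and $e_i\leq1$, the last two terms total at most $LV$. Fano's inequality completes the proof.
\end{proof}

The bound is also informative outside the noisy interference regime. If all $\alpha_{ji}=1$, take $w_{ji}=w=1/(M+N-1)$, $\sigma_j=Mw$ and $\tau_i=Nw$ on $(0,1)$. Then $V=MN/(M+N-1)$, which is the bound of \cite{CJ}.

\section{Proof of Theorem \ref{th:nec}}\label{sec:nec}

We optimize over a family of alignment schemes. If none of them exceeds $D$, the dual solution of this optimization will be turned into a certificate.

A set $\cP$ of links $(k,i)$ has \emph{type I} if it contains exactly one link of each transmitter. It has \emph{type II} if $N=2$ and it contains all links. A \emph{profile} $p$ assigns to each $(k,i)\in\cP$ a measurable function $p_{ki}:\mathbb{R}\to[0,1]$ that vanishes outside $(0,\alpha_{ki})$. It describes the share of each depth occupied by $W_{ki}$. Define
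\begin{gather*}
a_j(s)=\sum_{i:(j,i)\in\cP}p_{ji}(\alpha_{ji}-s),\qquad
b_j(s)=\max_{(k,i)\in\cP,\ k\neq j}p_{ki}(\alpha_{ji}-s),\\
\Psi(p)=\sum_j\min_{0\leq\theta\leq A}\Big[\theta+\int_\theta^Aa_j-\int_0^\theta b_j\Big].
\end{gather*}

\begin{Lemma}\label{lem:ach}
Let the phases be generic and let $\cP$ have type I or II. For every profile $p$, the GDoF $\Psi(p)$ is achievable in the channel and in its reciprocal, with messages on the links of $\cP$ only.
\end{Lemma}

This is proved in Appendices~\ref{app:direct} and~\ref{app:recip}. We use it in the following dual form.

\begin{Lemma}\label{lem:dual}
Under the same assumptions, there are functions $\sigma_j$ and $w_{ji}$ as in the definition of a certificate, satisfying \eqref{C1}, with the following properties.
\begin{enumerate}
\item In type I, $w_{ki}=0$ for $(k,i)\in\cP$.
\item For $(k,i)\in\cP$, $\omega_{ki}(t):=\sum_{j\neq k}w_{ji}(\alpha_{ji}-t)\leq\lambda_{ki}(t)$, with $\lambda_{ki}$ as in \eqref{lambda}.
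\item With $\tau_i=\sum_{k:(k,i)\in\cP}\lambda_{ki}$, the number $V$ in \eqref{value} is achievable in the sense of Lemma~\ref{lem:ach}.
\end{enumerate}
\end{Lemma}
\begin{proof}
Let $(\sigma,w)$ range over all such functions that satisfy \eqref{C1} and property 1, and put
\[
\mathcal{L}(p;\sigma,w)=\sum_j\int\sigma_j+\sum_{(k,i)\in\cP}\int p_{ki}\,(\lambda_{ki}-\omega_{ki}).
\]
In both types, each link $(j,i)$ occurs in at most one $\omega_{ki}$, and $\omega_i=\sum_k\omega_{ki}$. Given $p$, let $\sigma_j$ be the indicator of $(0,\theta)$ for the minimizing $\theta$ in $\Psi$. Where $b_j(s)>0$, let $w_{ji}(s)=\sigma_j(s)$ for the first $i$ that attains $b_j(s)$, and let $w$ vanish otherwise. Then $\mathcal{L}=\Psi(p)$, so $\min_{\sigma,w}\mathcal{L}\leq\Psi(p)$.

Both $p$ and $(\sigma,w)$ range over closed, bounded, convex subsets of $L^2$ spaces, which are weakly compact. The function $\mathcal{L}$ is affine and weakly continuous in each of them separately. By the minimax theorem \cite{Sion}, maximum and minimum can be exchanged, so some $(\sigma,w)$ satisfies
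\[
\sum_j\int\sigma_j+\sum_{(k,i)\in\cP}\int(\lambda_{ki}-\omega_{ki})^+=\max_p\mathcal{L}\leq\sup_p\Psi(p).
\]
Wherever $\omega_{ki}>\lambda_{ki}$, multiply the terms of $\omega_{ki}$ by $\lambda_{ki}/\omega_{ki}$. This gives property 2. The left side is unchanged and now equals $V$.
\end{proof}

These $\tau_i$ are nonincreasing and satisfy \eqref{C2}. If $V>D$, Theorem~\ref{th:nec} holds. We therefore assume $V\leq D$ and deduce \eqref{regime}. Since Lemma~\ref{lem:dual} and \eqref{regime} apply equally to the reciprocal, we may assume that the channel itself satisfies one of (a)--(d).

\medskip\noindent\textbf{Case (d):} Use type II. For $\{j,k\}=\{1,2\}$ and $s,t>0$ with $s+t=\alpha_{ji}$, property 2 gives
\[
\sigma_j(s)+\tau_i(t)-w_{ji}(s)=1+\lambda_{ki}(t)-w_{ji}(s)\geq1,\qquad
\omega_i(t)\leq\sigma_j(s)+\lambda_{ji}(t)=1 .
\]
Replacing $\tau_i$ by $\min\{\tau_i,1\}$ thus yields a certificate of value at most $V$.

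\medskip\noindent\textbf{Cases (a)--(c):} In case (a), condition \eqref{home} is vacuous. In case (b), the cover $u=0$, $v=m$ is optimal, and \eqref{home} holds if $k(i)$ maximizes $\alpha_{ki}-\eta_k$ for each $i>K$. So it suffices to treat (c).

Apply Lemma~\ref{lem:dual} to the subnetwork of all transmitters and the first $K$ receivers, with $\cP=\{(k(i),i)\}$. Put $\sigma_j=w_{ji}=0$ for $j>K$. Then $\tau_i=\lambda_{k(i)i}\leq1$, and $\int_0^{\alpha_{jj}}\sigma_j+\int\tau_j=\alpha_{jj}$ for $j\leq K$. With $w_\Sigma=\sum_{i,j\leq K}\int w_{ji}$, we get
\begin{equation}\label{Vsplit}
V=\sum_{j\leq K}\alpha_{jj}-w_\Sigma+\sum_{j\leq K}\int_{\alpha_{jj}}^\infty\sigma_j+\sum_{i>K}\int(\tau_i-\omega_i).
\end{equation}

First raise $\sigma_j$ to 1 on $(0,\eta_j)$ and recompute $\tau_i=\lambda_{k(i)i}$. The only effect on $\tau_i$ is that it vanishes for $t>\alpha_{k(i)i}-\eta_{k(i)}$. Set $w_{ji}(\alpha_{ji}-t)=0$ for these $t$ and all $j$. For $i\leq K$ this concerns $t>m_i$, where these functions were zero already. Hence \eqref{C1}, \eqref{C2} and \eqref{Vsplit} persist, $w_\Sigma$ is unchanged, and $V$ does not increase.

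Let $(u,v)$ be any optimal cover. If $i,j\leq K$ are distinct and $s+t=\alpha_{ji}$, then $s\leq u_j$ or $t\leq v_i$. By \eqref{C1} and \eqref{C2},
\[
w_\Sigma\leq\sum_{j\leq K}\int_0^{u_j}\sigma_j+\sum_{i\leq K}\int_0^{v_i}\tau_i\leq\mu .
\]
As $V\leq D$, both inequalities are equalities, and the last two sums in \eqref{Vsplit} vanish. It follows that, for $j\leq K$, we have $v_j\leq\alpha_{jj}$ and
\begin{equation}\label{rigid}
\sigma_j=1\text{ on }(0,u_j),\qquad\tau_j=1\text{ on }(0,v_j),\qquad\sigma_j=0\text{ on }(\alpha_{jj}-v_j,\infty).
\end{equation}

It remains to check \eqref{C3}. Take the cover from (c), let $s,t>0$ with $s+t=\alpha_{ji}$, and write $k=k(i)$.
\begin{itemize}
\item If $j=k$, then $\sigma_j(s)+\tau_i(t)=1$ and $w_{ji}=0$.
\item If $i,j\leq K$ are distinct, then \eqref{rigid} gives $\sigma_j(s)=1$ or $\tau_i(t)=1$.
\item Otherwise \eqref{home} applies. If $s<\eta_j$, then $\sigma_j(s)=1$. If $s>\eta_j$, then $0<t<(\alpha_{ki}-\alpha_{kk}+v_k)^+$. Thus $\alpha_{ki}-t>\alpha_{kk}-v_k\geq0$, and \eqref{rigid} gives $\tau_i(t)=1-\sigma_k(\alpha_{ki}-t)=1$.
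\end{itemize}
So $(\sigma,\tau,w)$ is a certificate with $V\leq D$. This proves Theorem~\ref{th:nec}.

\medskip
Two earlier claims remain. If \eqref{regime} holds, no GDoF above $D$ is achievable, so $V\leq D$ and the construction above applies.

For $K=N=2$, take $v=m=c$. Then $\theta_j=\eta_j\geq0$, and $\sigma_j$ is the indicator of $(0,\theta_j)$. Since $V\leq D=\theta_1+\theta_2$, we get $\omega_i=\tau_i$ for every $i$. Let $T_i>0$ be attained at Rx$j$, and let $r(i)$ be the other receiver. For $t<T_i$ we have $\sigma_j(\alpha_{ji}-t)=0$, hence $w_{ji}(\alpha_{ji}-t)=0$ and $\tau_i(t)=1$. So $w_{r(i)i}=1$ on $J_i$, and \eqref{C1} gives the condition of Corollary~\ref{cor:pack}.

In example \eqref{example}, both $u=(4,2,4)$, $v=(6,0,0)$ and $u=(0,0,2)$, $v=(8,2,4)$ are optimal covers. By \eqref{rigid}, $\sigma_3=1$ on $(0,4)$ and $\sigma_3=0$ on $(x-4,\infty)$. This forces $x\geq8$.

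\appendices

\section{}\label{app:direct}

This appendix builds the signal directions used for Lemma~\ref{lem:ach} and proves the lemma for the channel itself. We may assume $A>0$. Fix an integer $B\geq1$ and an even integer $Q\geq2$. Asymptotic notation refers to $\rho\to\infty$ with everything else fixed.

\medskip\noindent\textbf{Carriers and digits:} In type I, let $E_k$ be the set of links outside $\cP$. In type II, let it be the set of links into the receiver other than Rx$k$. In both types:
\begin{itemize}
\item $|E_k|=q:=M(N-1)$;
\item for $(k,i)\in\cP$, the link $(j,i)$ lies in $E_k$ if and only if $j\neq k$;
\item for fixed $j$, the sets $E_k$ with $k\neq j$ coincide.
\end{itemize}
Let $\mathcal{B}_k$ be the set of $N\times M$ integer matrices $\nu$ with entries in $\{1,\dots,B\}$ on $E_k$ and zero elsewhere. Write $g^\nu=\prod g_{ji}^{\nu_{ji}}$ and $\langle\nu,\alpha\rangle=\sum\nu_{ji}\alpha_{ji}$, and let $1_{ji}$ be the matrix with a single 1 at $(j,i)$.

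Put $\Lambda=(qB+1)A$. Draw $(x_r,y_r)$, $r\geq1$, independently and uniformly from $[0,\Lambda]\times[0,1]$, and independently draw $\beta_r$ i.i.d.\ uniformly from the complex unit disc. Only the indices $r\leq\Lambda\log\rho/(B^q\log Q)$ are used. For an integer matrix $\nu$, the \emph{carrier} $(r,\nu)$ has height $s=\langle\nu,\alpha\rangle-x_r$ and amplitude
\[
\xi_{r,\nu}=\beta_r\rho^{-x_r/2}g^\nu,\qquad|\xi_{r,\nu}|\leq\rho^{s/2}.
\]
A \emph{digit} is a tuple $(r,\nu,k,i)$ with $(k,i)\in\cP$, $\nu\in\mathcal{B}_k$ and $y_r<p_{ki}(x_r-\langle\nu,\alpha\rangle)$. It satisfies $|\xi_{r,\nu}|\leq1$. Its \emph{image at $j$} is the carrier $(r,\nu+1_{ji})$, whose amplitude is $g_{ji}\xi_{r,\nu}$ and whose height is below $A$. The image is \emph{desired} if $j=k$ and \emph{undesired} otherwise.

A desired image has positive height. Its exponent has $q+1$ nonzero entries, and the image determines its digit. The exponents of the undesired images at $j$ have $q$ nonzero entries and lie in one box of $(B+1)^q$ points. Each undesired image comes from at most $M$ digits.

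Let $\Gamma_j$ be the set of images at $j$ of positive height, and $\Gamma_j^u$ its undesired part. Let $n_j(\theta)$ count the members of $\Gamma_j$ of height greater than $\theta$, and let $n_0$ be the total number of digits. Define
\[
\Omega_j=\max_{0\leq\theta\leq A}\rho^{-\theta}Q^{-n_j(\theta)},\qquad\Phi_j=-\log\Omega_j-|\Gamma_j^u|\log Q .
\]

For one index $r$, the expected number of desired images at $j$ above $\theta$ is $B^q\Lambda^{-1}\int_\theta^Aa_j$. A carrier of height $s$ can lie in $\Gamma^u_j$ only if $y_r<b_j(s)$. So the expected number of undesired images with height in $(0,\theta]$ is at most $(B+1)^q\Lambda^{-1}\int_0^\theta b_j$. These counts are bounded and monotone in $\theta$, with continuous means. The strong law of large numbers therefore holds uniformly in $\theta$, and we can fix a sequence $(x_r,y_r)$ for which
\[
\liminf_{\rho\to\infty}\frac{\sum_j\Phi_j}{\log\rho}\geq\Psi(p)-NA\big[(1+1/B)^q-1\big],\qquad
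\limsup_{\rho\to\infty}\frac{n_0}{\log\rho}\leq\frac{MNA}{\log Q}.
\]
Since $B$ and $Q$ can be taken arbitrarily large, it suffices to achieve the sum-rate
\begin{equation}\label{target}
\sum_j\Phi_j-Cn_0-o(\log\rho),
\end{equation}
with $C$ depending only on $M$ and $N$. It is enough to do so on average over $\beta$. If $n_0=0$ there is nothing to prove.

Generic phases are used only through the following fact. There is $\kappa>0$ such that, for all large $\rho$ and all integers $|\Delta_\nu|\leq MQ$, not all zero, indexed by $\nu\in\{0,\dots,B+1\}^{N\times M}$,
\begin{equation}\label{sep}
\Big|\sum_\nu\Delta_\nu g^\nu\Big|\geq\kappa\max_{\nu:\Delta_\nu\neq0}|g^\nu| .
\end{equation}
Indeed, there are finitely many such sums. In each, the coefficient of the largest power of $\rho$ is a nonzero integer polynomial in the numbers $e^{\mathrm{i}\phi_{ji}}$, so it does not vanish.

We will also use that, for a discrete variable $U$ and an independent copy $U'$,
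\begin{equation}\label{renyi}
H(U)\geq-\log\Pr(U=U').
\end{equation}

\medskip\noindent\textbf{The scheme:} Attach to each digit an independent symbol, uniform on $\{0,\dots,Q-1\}$. With $\gamma=1/(Qn_0)$, Tx$i$ sends the sum, over its digits $(r,\nu,k,i)$, of the symbol times $\gamma\xi_{r,\nu}$. Then $|X_i|\leq1$. The symbols belonging to $(k,i)$ carry $W_{ki}$ by an i.i.d.\ random code. Rx$j$ decodes its desired symbols $U^d_j$ as in a multiple access channel, with the other symbols as noise. It obtains the sum-rate $I(U_j^d;Y_j)$ \cite[Ch.~4]{EK}.

Let $S_j$ be the part of the received signal that lies on $\Gamma_j$. The remaining part has modulus at most 1. The integer coefficients of distinct carriers in $S_j$ are independent. Each takes at most $MQ$ values, none with probability above $1/Q$. Let $[\cdot]$ denote rounding to a Gaussian integer. The difference $[S_j]-[Y_j]$ has bounded second moment, hence bounded entropy. Since $S_j$ is a function of $U_j^d$ and the undesired coefficients,
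\begin{equation}\label{mac}
I(U_j^d;Y_j)\geq I([S_j];Y_j)-|\Gamma_j^u|\log(MQ)\geq H([S_j])-|\Gamma_j^u|\log(MQ)-O(1).
\end{equation}

Let $S_j'$ be formed from independent symbols and the same $\beta$. All coefficients of $S_j$ and $S_j'$ agree with probability at most $Q^{-n_j(0)}$. Otherwise, let $\theta$ be the greatest height at which they differ. There are at most $n_0$ possible values of $\theta$, and each has probability at most $Q^{-n_j(\theta)}$. Given the symbols, \eqref{sep} shows that some $\beta_r$ enters $S_j-S_j'$ with a factor of modulus at least $\gamma\kappa\rho^{\theta/2}$. The probability over $\beta_r$ that $|S_j-S_j'|\leq2$ is then at most $4(\gamma\kappa)^{-2}\rho^{-\theta}$. As $n_0=O(\log\rho)$,
\[
\E_\beta\Pr\big([S_j]=[S_j']\big)\leq O(\log^3\rho)\,\Omega_j .
\]
By \eqref{renyi} and Jensen's inequality, $\E_\beta H([S_j])\geq-\log\Omega_j-o(\log\rho)$. Together with \eqref{mac}, this gives \eqref{target}.

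\section{}\label{app:recip}

This appendix achieves \eqref{target} in the reciprocal channel $Y_i=\sum_jg_{ji}X_j+Z_i$, with the same carriers and digits.

\medskip\noindent\textbf{The scheme:} Let the $X_j$ be independent and uniform on the unit disc. For $(r,\nu)\in\Gamma_j$, define the \emph{label}
\[
\lfloor Q\re(\xi_{r,\nu}X_j)\rfloor\bmod Q .
\]
For $(k,i)\in\cP$, let $U_{ki}$ collect the labels of $X_k$ on the desired images of the digits $(r,\nu,k,i)$. Let $F_j$ consist of the labels of $X_j$ on $\Gamma_j^u$ and a quantization of $X_j$ with error at most $1/Q$. Put $F=(F_1,\dots,F_N)$.

We use $F$ as a time-sharing variable known to all nodes. Given $F$, the transmitters are independent. Each applies Marton coding in its successive Gelfand--Pinsker form \cite[Chs.~7, 8]{EK}. Transmitter $k$ selects the sequences of the $U_{ki}$ in increasing order of $i$, by binning against the earlier ones; a sequence of rate zero is simply drawn from its conditional law. It then draws $X_k$ from its conditional law. Receiver $i$ decodes each $U_{ki}$ separately. The rate on link $(k,i)$ is the positive part of
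\[
H\big(U_{ki}\,|\,(U_{ki'})_{i'<i},F\big)-H(U_{ki}|Y_i,F).
\]
So the sum-rate is at least
\begin{equation}\label{marton}
\sum_kH\big((U_{ki})_i\,|\,F_k\big)-\sum_{(k,i)\in\cP}H(U_{ki}|Y_i,F).
\end{equation}

For a digit $(r,\nu,k,i)$, we have
\[
\re(\xi_{r,\nu+1_{ki}}X_k)=\re(\xi_{r,\nu}Y_i)-\sum_{j\neq k}\re(\xi_{r,\nu+1_{ji}}X_j)-\re(\xi_{r,\nu}Z_i).
\]
Reveal a grid quantization of $Z_i$ with error at most $1/Q$, which has entropy $O(1)$. Each undesired image either lies in $\Gamma^u_j$ or has amplitude at most 1. Hence each of the $N$ subtracted terms is known modulo 1 to within $1/Q$, and at most $2N+2$ values of the desired label remain. The second sum in \eqref{marton} is thus at most $n_0\log(2N+2)+O(1)$.

Let $\bar U_j$ be the vector of all labels of $X_j$. The $j$th term of the first sum in \eqref{marton} is at least
\[
H(\bar U_j)-H(F_j)\geq H(\bar U_j)-|\Gamma_j^u|\log Q-O(1).
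\]
Therefore \eqref{target} follows once we show that
\begin{equation}\label{labels}
\E_\beta H(\bar U_j)\geq-\log\Omega_j-n_0\log10-o(\log\rho).
\end{equation}

\medskip\noindent\textbf{Entropy of the labels:} Let $X_j'$ be an independent copy of $X_j$, with labels $\bar U_j'$, and put $\Delta=X_j-X_j'$. The Fej\'er kernel
\[
\psi(z)=\frac{\pi^2}{4}\left(\frac{\sin(\pi Qz/2)}{(Q/2)\sin(\pi z)}\right)^2
\]
is a nonnegative trigonometric polynomial of degree below $Q$ and mean $\pi^2/(2Q)<5/Q$. It is at least 1 within distance $1/Q$ of an integer. So equal labels on $(r,\nu)$ imply $\psi(\re(\xi_{r,\nu}\Delta))\geq1$.

For a constant $C_1\geq4$, define $\theta\geq0$ by $|\Delta|^2=C_1\rho^{-\theta}$. Fix $\Delta$ and $r$, and suppose that $\ell$ carriers $(r,\nu)\in\Gamma_j$ lie above $\theta$. Expand the product of $\psi(\re(\xi_{r,\nu}\Delta))$ over these carriers. Its constant term is at most $(5/Q)^\ell$. Every other term is a multiple of $\exp(2\pi\mathrm{i}\re(\beta_rz))$, where $|z|\geq\kappa\sqrt{C_1}$ by \eqref{sep}. The number $\ell$, the number of terms and their coefficients are bounded independently of $\rho$ and $r$. By the Riemann--Lebesgue lemma, we can thus fix $C_1$, independently of $\rho$, so that the mean of the product over $\beta_r$ is at most $(10/Q)^\ell$.

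The $\beta_r$ are independent. Hence, given $X_j$ and $X_j'$, all labels agree with probability at most $10^{n_0}Q^{-n_j(\theta)}$. The function $n_j$ is constant on each of at most $n_0+1$ intervals, which contain their left endpoints $\theta_0\in[0,A]$. Moreover, $\Pr(\theta\geq\theta_0)\leq C_1\rho^{-\theta_0}$. Summing over these intervals gives
\[
\E_\beta\Pr(\bar U_j=\bar U_j')\leq C_1(n_0+1)\,10^{n_0}\,\Omega_j .
\]
Now \eqref{renyi} and Jensen's inequality give \eqref{labels}. This completes the proof of Lemma~\ref{lem:ach}.

\end{document}
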